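\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf Two-Sided Localization: The Zeroth-Order Complexity of Convex
Composite Problems with a Sparse Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many function values are needed to minimize a convex
composite finite sum when the sparsity pattern of its Jacobian is known. Let the
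$i$-th of $n$ components depend on a set $S_i$ of the $d$ variables, and let
$W=\sum_i|S_i|+\sum_j\max_{i:\,j\in S_i}|S_i|$. We give an incremental algorithm
that uses $O(W\log(1/\epsilon))$ values, for smooth and for Lipschitz
components. For every pattern, we prove that Lipschitz components require
$\Omega(W)$ values at inverse-polynomial accuracy, even with randomization. For
$n\ge d$ components with $k$ variables each, the cost is
$O(nk\log(1/\epsilon))$, which is that of filling in the Jacobian
logarithmically many times. The best previous bound with polylogarithmic
dependence on accuracy and conditioning was $\tilde O(nk^2)$. The same
improvement holds for decomposable submodular minimization, where the factor
$k^2$ had been suggested to be optimal.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods see the objective only through its values, and their
cost is measured by the number of evaluations \cite{NS}. We consider the convex
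composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ h(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x),
\end{equation}
where $\psi$ is known and one query returns one value $f_i(x)$.

The ZIVR method of Zhang and Tang \cite{ZIVR} solves \eqref{eq:problem} by
maintaining a $d\times n$ table that estimates the Jacobian of
$(f_1,\dots,f_n)$. For smooth components it needs
$O(d(n+\kappa)\log(n/\epsilon))$ queries when the condition number is $\kappa$,
and $O(nd/\epsilon)$ queries without strong convexity. The term $nd$ is the size
of the table. Often most of the table is known to be zero, because $f_i$
involves only a small set $S_i$ of variables. The logistic regression problems
tested in \cite{ZIVR} are of this kind once the ridge term is moved into $\psi$.
This leads to the following question.
\begin{quote}
\emph{Is the ZO complexity of \eqref{eq:problem} at high accuracy determined by
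the sparsity pattern of the table? When does it suffice to pay for the nonzero
entries a logarithmic number of times, however badly conditioned the problem
is?}
\end{quote}

Sparsity has long been used to make finite differences cheaper \cite{CPR,GT}.
If $|S_i|=k$, a component gradient costs $O(k)$ values, so any first-order
method gives a ZO method with $O(k)$ times its complexity. Accelerated variance
reduction \cite{Katyusha} then costs $\tilde O(k(n+\sqrt{n\kappa}))$; see
\cite{COL,AIVR} for ZO methods with this rate in the dense case. These bounds
grow polynomially with $\kappa$.

Cutting-plane methods avoid this growth and can also be run from values
\cite{Protasov,LSV}. Applied to \eqref{eq:problem}, they use $\tilde O(d)$ full
gradients, or $\tilde O(nkd)$ values. The closest work to ours is by Dong,
Jiang, Lee, Padmanabhan and Ye \cite{DJLPY}, who reduced the number of component
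subgradients to $\tilde O(\sum_i|S_i|)$. This gives $\tilde O(nk^2)$ values.
Ghadiri et al.\ \cite{GLPSWY} developed a weighted version for distributed
optimization, whose cost scales as $\tilde O(\sum_i|S_i|^2)$. Dong et al.\ also
obtained $\tilde O(nk^2)$ evaluations for sums of submodular functions,
improving on \cite{AKMSV}, and suggested that this dependence on $k$ might be
optimal. As for lower bounds, Kerger \cite{Kerger} proved that a deterministic
method needs $\Omega(d^2/\log d)$ values for a single Lipschitz convex function.

\begin{table}[t]
\centering
\caption{Number of component values when $|S_i|=k$ for all $i$. Logarithmic
factors and scale parameters are omitted. A dagger marks first-order methods,
which are charged $O(k)$ values per component (sub)gradient.}
\label{tb:compare}
\smallskip
\small
\begin{tabular}{lcccc}
\toprule
 & Smooth, strongly convex & Smooth & Lipschitz & Submodular\\
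\midrule
ZIVR \cite{ZIVR} & $d(n+\kappa)$ & $nd/\epsilon$ & -- & --\\
ZO-AIVR \cite{AIVR} & $d(n+\sqrt{n\kappa})$ & -- & -- & --\\
Katyusha$^\dagger$ \cite{Katyusha} & $k(n+\sqrt{n\kappa})$ &
 $k(n+\sqrt{n/\epsilon})$ & -- & --\\
Cutting planes$^\dagger$ & $nkd$ & $nkd$ & $nkd$ & $nkd$\\
Dong et al.$^\dagger$ \cite{DJLPY} & $nk^2$ & $nk^2$ & $nk^2$ & $nk^2$\\
\midrule
This paper, upper bound & $k(n+d)$ & $k(n+d)$ & $k(n+d)$ & $k(n+d)$\\
This paper, lower bound & -- & $nk$ & $k(n+d)$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
Write $k_i=|S_i|$ and define
\begin{equation}\label{eq:W}
N=\sum_{i=1}^n k_i,\qquad W=N+\sum_{j=1}^d\ \max_{i:\,j\in S_i}k_i .
\end{equation}
Thus $N$ counts the possibly nonzero entries of the Jacobian, and the second
term charges each variable the size of the largest component containing it.
\begin{enumerate}
\item We propose \emph{Two-Sided Localization} (TSL), which solves
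\eqref{eq:problem} with $O(W\log(1/\epsilon))$ values. It is deterministic for
smooth components. For Lipschitz components it is always correct, and the bound
holds in expectation.
\item We show that for \emph{every} pattern, Lipschitz components require more
than $W/8$ values at inverse-polynomial accuracy. Hence $W$ is the complexity
of the pattern up to one logarithmic factor.
\item We minimize sums of submodular functions with $O(W\log(1/\epsilon))$
expected evaluations. In the setting of \cite[Theorem~1.4]{DJLPY}, this replaces
$nk^2$ by $nk$.
\end{enumerate}
Table~\ref{tb:compare} compares the bounds. We always have $W\le2\sum_ik_i^2$.
The gain comes from overlap: $\sum_ik_i^2$ charges a variable for every
component that contains it, whereas the second term of $W$ charges it once.

We build on several existing ideas. Keeping inner and outer approximations of
the epigraphs, and cutting at a center defined by the entropic barrier
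\cite{BE}, come from \cite{DJLPY}. Weighting barriers by oracle costs comes from
\cite{GLPSWY}. The new step is to pool the outer approximations of many
components, so that gradients are charged to a space of dimension about $n+d$.
The inner side, of dimension $N+n$, is refined by single values. The submodular
case needs a further sampling argument. Our lower bound adapts the max-affine
functions of \cite{Kerger}, with a different proof.

All our results concern the number of queries. An iteration of TSL is
computationally far heavier than one of ZIVR, and we make no claim about running
time.

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the
Euclidean norm. For $S\subseteq[d]$, $x_S$ is the restriction of $x$ to $S$, and
vectors in $\R^S$ are padded with zeros when needed. A convex body is a compact
convex set with nonempty interior.

\section{Problem Formulation}

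An algorithm may query $f_i(x)$ for any $i\in[n]$ and $x\in\R^d$ and receives
the exact value. It knows the sets $S_i$ and the function $\psi$, and
computations with known objects are free. A point $x$ is
\emph{$\epsilon$-accurate} if $h(x)\le\min h+\epsilon$.

\begin{assumption}\label{as:main}
Each $f_i:\R^d\to\R$ is convex and depends only on $x_{S_i}$. The sets $S_i$ are
nonempty and cover $[d]$. The function $\psi$ is proper, convex and lower
semicontinuous. We are given $x_0$ and $D$ such that $h$ has a minimizer $x^*$
with $\|x^*-x_0\|\le D$.
\end{assumption}

In particular $n,d\le N$. The components will be either $L$-smooth, as in
\cite{ZIVR}, or $G$-Lipschitz. The following normal form covers both classes, as
well as the submodular case.

\begin{definition}\label{df:normal}
Let $Z=-Z$ be a known convex body in $\R^d$, let $M>0$, and put
$\cG_i=\{g\in\R^{S_i}:|\langle g,y\rangle|\le M\ \text{for all }y\in Z\}$.
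Problem \eqref{eq:problem} is \emph{$M$-normalized on $Z$} if
\begin{enumerate}
\item $\operatorname{dom}\psi\subseteq Z$, $\psi\ge\psi(0)=0$, and $f_i(0)=0$
for all $i$;
\item for all $i$ and $x\in Z$ there is $g\in\cG_i$ with
$f_i(y)\ge f_i(x)+\langle g,y-x\rangle$ for all $y\in Z$.
\end{enumerate}
\end{definition}

We call the affine function in the second condition a \emph{tangent} at $x$.
Taking $x=0$ and then $y=0$ shows that $|f_i|\le M$ on $Z$. The value of a
tangent at the origin therefore lies in $[-2M,0]$. A \emph{minorant} of $f_i$ is
an affine function of $x_{S_i}$ that is at most $f_i$ on $Z$.

\begin{lemma}\label{lm:normal}
Under Assumption~\ref{as:main}, at most $3N$ queries reduce \eqref{eq:problem}
to an $M$-normalized problem on $Z=\{\|x\|\le2D\}$ with the same pattern. If the
components are $L$-smooth, they remain so and $M=8LD^2$. If they are
$G$-Lipschitz, they remain so and $M=2GD$.
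\end{lemma}

The proof is in Appendix~\ref{ap:normal}.

\section{Algorithm}\label{sc:alg}

Throughout this section the problem is $M$-normalized. The algorithm maintains
guesses of two kinds: numbers $t_i$ claimed to satisfy $f_i(x)\le t_i$, and
affine functions $\ell_i$ claimed to lie below $f_i$. It chooses them so that
$t_i<\ell_i(x)$ for some $i$. The single value $f_i(x)$ then refutes one of the
two claims, and a gradient is needed only when the second claim survives.

We assign a \emph{price} $c_i\ge1$ to a gradient of $f_i$. In the ZO
applications, $c_i=k_i$.

\paragraph{Lower Models.}
Let $m_i$ be the maximum of the constant $-M$ and the minorants of $f_i$
recorded so far. For $s\ge0$ let $I_s=\{i:2^{s-1}<c_i\le2^s\}$, and discard the
empty classes. Let $V_s=\bigcup_{i\in I_s}S_i$, and let $Z_s$ be the projection
of $Z$ onto $\R^{V_s}$. The components of one class share a single body
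\[
\cP_s=\{(y,t)\in Z_s\times\R^{I_s}:\ m_i(y)\le t_i\le3M\ \text{ for all }i\in I_s\}.
\]

\paragraph{Upper Models.}
Identify the affine function $\ell(y)=\langle g,y\rangle+\ell(0)$ with the point
$(g,\ell(0))$, and let
\[
\cQ_i^0=\cG_i\times[-4M,0],\qquad
\cQ_i=\{\ell\in\cQ_i^0:\ \ell(p)\le f_i(p)\text{ for every value $f_i(p)$ recorded so far}\}.
\]
Only values at points $p\in Z$ are recorded, so $\cQ_i$ contains every tangent.
Hence $u_i(x)=\max_{\ell\in\cQ_i}\ell(x)$ satisfies $m_i\le f_i\le u_i$ on $Z$.
We put
\[
\LB=\min_x\Big[\frac1n\sum_im_i(x)+\psi(x)\Big],\qquad
\UB=\min_x\Big[\frac1n\sum_iu_i(x)+\psi(x)\Big].
\]
Then $-M\le\LB\le\min h\le\UB\le0$, and $\UB-\LB$ never increases.

\paragraph{The Center.}
For a triple $z=(x,t,\ell)\in Z\times[-M,3M]^n\times\prod_i\cQ_i^0$, define
\[
\Delta(z)=\min_y\Big[\frac1n\sum_i\ell_i(y)+\psi(y)\Big]-\Big[\frac1n\sum_it_i+\psi(x)\Big].
\]
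This function is concave and upper semicontinuous. So the set $C_w$ of such
triples with $\Delta(z)\ge2w/3$ is compact and convex. It does not depend on the
recorded information.

List the bodies $\cP_s$ and $\cQ_i$ as a family $K=(K_b)$, with
$K_b\subset\R^{p_b}$. Give $\cP_s$ the weight $\omega_b=2^s$ and $\cQ_i$ the
weight $\omega_b=1$. Let $\mu_b$ be Lebesgue measure, scaled so that the initial
body has measure $1$. We regard a triple as a point of $\prod_b\R^{p_b}$ through
the injective linear map
$(x,t,\ell)\mapsto((x_{V_s},t_{I_s})_s,\ell_1,\dots,\ell_n)$. Write
$\langle\theta,z\rangle_\omega=\sum_b\omega_b\langle\theta_b,z_b\rangle$. For a
nonempty compact convex set $C$, define the potential
\begin{equation}\label{eq:Phi}
\Phi(K,C)=\sup_\theta\Big\{\min_{z\in C}\langle\theta,z\rangle_\omega
-\sum_b\omega_b\ln\int_{K_b}e^{\langle\theta_b,u\rangle}\,d\mu_b(u)\Big\}.
\end{equation}
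Given a maximizer $\theta$, let $z_b$ be the mean of the distribution on $K_b$
with density proportional to $e^{\langle\theta_b,u\rangle}$. We call $z=(z_b)$
the \emph{center} of $(K,C)$. We will show that the centers used by the
algorithm exist and lie in $C_w$, so they are triples.

\paragraph{The Probe.}
Let $\delta=\epsilon/3$. A \emph{probe} receives $(i,x,t_i,\ell_i)$ with
$x\in Z$ and
\begin{equation}\label{eq:promise}
t_i\ge m_i(x),\qquad \ell_i(x)-t_i\ \ge\ t_i-m_i(x)+\delta .
\end{equation}
It must return one of the following:
\begin{itemize}
\item a \emph{value cut}, of price $1$: a point $p\in Z$ and its value, with
$f_i(p)\le\ell_i(p)$;
\item a \emph{gradient cut}, of price $c_i$: a minorant $a$ of $f_i$ with
$a(x)\ge t_i$.
\end{itemize}
Algorithm~\ref{alg} combines these ingredients.

\begin{algorithm}[ht]
\DontPrintSemicolon
Start with nothing recorded.\;
\While{$\UB-\LB>\epsilon$}{
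Let $w$ be the smallest number of the form $M(5/6)^r$, $r=0,1,\dots$, with $w\ge\UB-\LB$.\;
Let $(x,t,\ell)$ be the center of $(K,C_w)$.\;
Choose $i$ maximizing $\ell_i(x)+m_i(x)-2t_i$.\;
Call the probe on $(i,x,t_i,\ell_i)$ and record the cut it returns.\;
}
\Return a minimizer of $\frac1n\sum_iu_i+\psi$.\;
\caption{Two-Sided Localization}\label{alg}
\end{algorithm}

\subsection{Examples of Implementations}

\paragraph{Implementation I (smooth components).}
Query $f_i(x)$. If $f_i(x)\le\ell_i(x)$, return the value cut $p=x$. Otherwise
compute the forward differences
$\hat g_j=(f_i(x+\beta e_j)-f_i(x))/\beta$ for $j\in S_i$, with
$\beta=\delta/(2LD\sqrt{k_i})$. Return
$a(y)=f_i(x)+\langle\hat g,y-x\rangle-\delta$.

\paragraph{Implementation II (Lipschitz components).}
Query $f_i(x)$ and return the value cut $p=x$ if $f_i(x)\le\ell_i(x)$. Otherwise
take differences at a random nearby point, as in \cite{LSV}. Set
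\[
\rho=\frac{\delta}{4G\sqrt{k_i}},\qquad \eta=\frac{\delta}{20D},\qquad
\beta=\frac{\eta\rho}{2k_iG}.
\]
Draw $x'$ uniformly from $x+[-\rho,\rho]^{S_i}$. Compute the forward and
backward difference quotients $g_j^+$ and $g_j^-$ of $f_i$ at $x'$ with step
$\beta$, for $j\in S_i$. Repeat until $\sum_j(g_j^+-g_j^-)\le\eta$, and return
$a(y)=f_i(x')+\langle g^+,y-x'\rangle-\delta/4$.

\paragraph{Implementation III (submodular components).}
Let $F_i:2^{[d]}\to[-B,B]$ be submodular, with $F_i(A)$ depending only on
$A\cap S_i$. A query now returns one value $F_i(A)$. Take $Z=[-\frac12,\frac12]^d$
and let $\psi$ be its indicator function. Let $f_i$ be the shifted Lov\'asz
extension
\[
f_i(x)=\int_{-1/2}^{1/2}F_i(\{j:x_j>\lambda\})\,d\lambda-\frac{F_i(\emptyset)+F_i([d])}2 .
\]
The level sets of $x$ correspond to vertices $p_\tau$ of $Z$ and give a convex
combination
\begin{equation}\label{eq:chain}
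x=\sum_\tau\pi_\tau p_\tau,\qquad f_i(x)=\sum_\tau\pi_\tau f_i(p_\tau).
\end{equation}
A value of $f_i$ at a vertex costs one query. At a general point it costs as
much as a subgradient, so the probe cannot start by evaluating $f_i(x)$.
Instead, let $m$ be an affine piece of $m_i$ with $m(x)=m_i(x)$, and repeat the
following trial until it returns.
\begin{enumerate}
\item Draw $\tau$ with probability proportional to
$\pi_\tau\max\{\ell_i(p_\tau)-m(p_\tau),0\}$. Query $f_i(p_\tau)$, and return
the value cut $p_\tau$ if $f_i(p_\tau)\le\ell_i(p_\tau)$.
\item Otherwise, with probability $1/k_i$, compute a tangent $a$ at $x$ by the
greedy algorithm, and return it if $a(x)\ge t_i$.
\end{enumerate}
The coin in the second step plays the role of the Bernoulli variable that
triggers a column refresh in \cite{ZIVR}.

\section{Main Results}\label{sc:results}

We first state the guarantee for an arbitrary probe, and then specialize it. The
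proofs are in Section~\ref{sc:analysis}.

\begin{theorem}\label{tm:main}
Suppose that \eqref{eq:problem} is $M$-normalized and $0<\epsilon\le M$. Then
Algorithm~\ref{alg} is well defined and every call of the probe satisfies
\eqref{eq:promise}. Whichever valid cuts the probe returns, the algorithm stops
with an $\epsilon$-accurate point, and the total price of the cuts is at most
\[
108\Big(N+\sum_{i=1}^nc_i+\sum_{j=1}^d\max_{i:\,j\in S_i}c_i\Big)\ln\frac{2M}\epsilon .
\]
\end{theorem}

\begin{remark}
Suppose that subgradients are available, and take $c_i=2N/(n+d)$ for all $i$.
Then TSL uses $O(N\ln(2M/\epsilon))$ values and only
$O((n+d)\ln(2M/\epsilon))$ subgradients. The method of \cite{DJLPY} uses
$\tilde O(N)$ subgradients.
\end{remark}

\subsection{Smooth and Lipschitz Cases}

\begin{corollary}\label{cr:convex}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item[(a)] If the $f_i$ are $L$-smooth and $0<\epsilon\le LD^2$, then
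Implementation~I deterministically finds an $\epsilon$-accurate point with
$O(W\ln(2LD^2/\epsilon))$ queries.
\item[(b)] If the $f_i$ are $G$-Lipschitz and $0<\epsilon\le GD$, then
Implementation~II finds an $\epsilon$-accurate point with
$O(W\ln(2GD/\epsilon))$ queries in expectation.
\end{enumerate}
\end{corollary}

If $h$ is also $\mu$-strongly convex and $\kappa=L/\mu$, part (a) gives
$\|x-x^*\|^2\le\epsilon$ after $O(W\ln(2+\kappa D^2/\epsilon))$ queries. The
condition number appears only inside the logarithm. We have $W=O(N)$ whenever
$d\max_ik_i=O(N)$. This holds if the $k_i$ are equal and $n\ge d$. It also holds
for any pattern with $d^2\le2n$, as in both logistic regression problems of
\cite{ZIVR}.

\subsection{Submodular Case}

\begin{theorem}\label{tm:sfm}
Let $F_1,\dots,F_n$ be as in Implementation~III, let $F=\frac1n\sum_iF_i$, and
let $0<\epsilon\le B$. A set $A$ with $F(A)\le\min F+\epsilon$ can be found with
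$O(W\ln(2B/\epsilon))$ evaluations in expectation. If the $F_i$ are integer
valued and $B\ge1$, an exact minimizer can be found with $O(W\ln(2nB))$
evaluations in expectation.
\end{theorem}

\begin{remark}
In \cite[Theorem~1.4]{DJLPY}, $d=n$, $k_i\le k$, and only the sum $H=\sum_iF_i$
is assumed to lie in $[-1,1]$. This case reduces to ours. Subtract constants so
that $F_i(\emptyset)=0$ and $|H|\le2$. Let $y_i$ be the greedy vector of $F_i$
for one common order, so that $y=\sum_iy_i$ is the greedy vector of $H$. The
functions $F_i-y_i$ are nonnegative, and their sum at $A$ is
$H(A)-y(A)\le H(A)+H(A^c)-H([d])\le6$. Use them as components, together with the
$d$ one-element terms of $y$, which satisfy $|y_j|\le4$. Theorem~\ref{tm:sfm}
then gives $O(nk\ln(2n/\epsilon))$ evaluations, compared with
$O(nk^2\log(nk/\epsilon))$ in \cite{DJLPY}.
\end{remark}

\subsection{Lower Bounds}

\begin{theorem}\label{tm:lower}
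Fix any pattern $S_1,\dots,S_n$. Suppose that a randomized algorithm makes at
most $q$ queries and returns an $\epsilon$-accurate point with probability at
least $2/3$.
\begin{enumerate}
\item[(a)] If it does so on all instances of Assumption~\ref{as:main} with
$G$-Lipschitz components, and $\epsilon\le GD/(4W)^8$, then $q>W/8$.
\item[(b)] If it does so on all instances with $L$-smooth components, then
$q>N/2$.
\end{enumerate}
\end{theorem}

By Markov's inequality, the same bounds hold up to a factor of $3$ for the
expected cost of an algorithm that is always correct. At $\epsilon=GD/(4W)^8$,
the complexity of the Lipschitz class is therefore between $\Omega(W)$ and
$O(W\ln W)$ for every pattern. For the smooth class,
Corollary~\ref{cr:convex}(a) is optimal up to its logarithm whenever $W=O(N)$.

\section{Convergence Analysis}\label{sc:analysis}

We begin with two properties of the potential, proved in
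Appendix~\ref{ap:center}. Put $\nu=\sum_b\omega_bp_b$ and
$c_0=\ln\frac e{e-1}$. It is clear from \eqref{eq:Phi} that shrinking a body
cannot decrease $\Phi$.

\begin{lemma}\label{lm:cut}
Suppose that $C$ meets $\prod_b\operatorname{int}K_b$. Then the supremum in
\eqref{eq:Phi} is attained, and the center $z$ lies in $C\cap\prod_bK_b$.
Intersecting one body $K_b$ with a closed half-space whose interior does not
contain $z_b$ increases $\Phi(K,C)$ by at least $c_0\omega_b$.
\end{lemma}

\begin{lemma}\label{lm:shrink}
If $z^*\in\prod_bK_b$, $\gamma\in(0,1]$ and $(1-\gamma)z^*+\gamma C'\subseteq C$,
then $\Phi(K,C)\le\Phi(K,C')+\nu\ln(1/\gamma)$.
\end{lemma}

\subsection{Analysis for a General Probe}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Consider any iteration. It satisfies $\epsilon<w\le M$ and
$\frac56w<\UB-\LB\le w$. The set $\prod_i\cQ_i$ is compact and convex, so Sion's
minimax theorem \cite{Sion} gives
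\begin{equation}\label{eq:minimax}
\UB=\max_{\ell\in\prod_i\cQ_i}\ \min_y\Big[\frac1n\sum_i\ell_i(y)+\psi(y)\Big].
\end{equation}
Form a triple $z^*$ from a point $x$ attaining $\LB$, the numbers $t_i=m_i(x)$,
and a maximizer in \eqref{eq:minimax}. Then
\begin{equation}\label{eq:zstar}
z^*\in\prod_bK_b,\qquad \Delta(z^*)=\UB-\LB>\tfrac56w .
\end{equation}

\emph{The potential is bounded.}
Since $|f_i|\le M$ on $Z$, no cut removes a point from the subsets
\[
Z_s\times[M,3M]^{I_s}\subseteq\cP_s,\qquad \cG_i\times[-4M,-2M]\subseteq\cQ_i .
\]
Call these subsets $E_b$. They satisfy $\mu_b(E_b)\ge2^{-p_b}$. Their centroids
form the triple $z^\circ$ with $x=0$, $t_i=2M$ and $\ell_i\equiv-3M$, for which
$\Delta(z^\circ)=-5M$. By Jensen's inequality,
$\int_{K_b}e^{\langle\theta_b,u\rangle}d\mu_b\ge2^{-p_b}e^{\langle\theta_b,z_b^\circ\rangle}$.
Hence $\Phi(K,\{z^\circ\})\le\nu\ln2$.

Let $\gamma=\epsilon/(36M)$ and $\bar z=(1-\gamma)z^*+\gamma z^\circ$. By
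concavity and \eqref{eq:zstar},
\[
\Delta(\bar z)\ge\tfrac56w-\gamma\big(\tfrac56w+5M\big)\ge\tfrac56w-\tfrac16\epsilon\ge\tfrac23w .
\]
So $\bar z\in C_w$. Also $\bar z_b\in\operatorname{int}K_b$, because
$z_b^\circ\in\operatorname{int}E_b$. Thus Lemma~\ref{lm:cut} applies and the
center exists. Lemma~\ref{lm:shrink} with $C'=\{z^\circ\}$ gives
\begin{equation}\label{eq:cap}
\Phi(K,C_w)\le\nu\ln(72M/\epsilon).
\end{equation}

\emph{The probe receives a valid input.}
The center $z=(x,t,\ell)$ lies in $\prod_bK_b$, so $t_i\ge m_i(x)$ and
$\ell_i\in\cQ_i$ for all $i$. It also lies in $C_w$. Taking $y=x$ in the
definition of $\Delta$ gives
\[
\frac1n\sum_i\big(\ell_i(x)-t_i\big)\ge\Delta(z)\ge\tfrac23w .
\]
By \eqref{eq:minimax}, $\frac1n\sum_it_i+\psi(x)\le\UB-\frac23w$. Therefore
\[
\frac1n\sum_i\big(t_i-m_i(x)\big)\le\UB-\tfrac23w-\LB\le\tfrac13w .
\]
Subtracting, the average of $\ell_i(x)+m_i(x)-2t_i$ is at least $w/3>\delta$. So
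the chosen index satisfies \eqref{eq:promise}.

\emph{Each cut makes progress.}
A value cut intersects $\cQ_i$ with the half-space
$\{\ell':\ell'(p)\le f_i(p)\}$. A gradient cut for $i\in I_s$ intersects $\cP_s$
with $\{(y,t'):t_i'\ge a(y)\}$. In both cases the interior of the half-space
does not contain $z_b$, and the price of the cut is at most $\omega_b$.

If the next iteration uses the same $w$, Lemma~\ref{lm:cut} shows that the
potential increases by at least $c_0$ times the price. Suppose instead that it
uses $w'<w$, and let $K^+$ be the new family of bodies. Since $\Delta\ge0$ on
$C_{w'}$, concavity and \eqref{eq:zstar} give
$\frac45z^*+\frac15C_{w'}\subseteq C_w$. By Lemma~\ref{lm:shrink},
\[
\Phi(K^+,C_{w'})\ge\Phi(K,C_{w'})\ge\Phi(K,C_w)-\nu\ln5 .
\]

\emph{Total price.}
The value of $w$ changes at most $T=\log_{6/5}(M/\epsilon)$ times. The initial
potential is nonnegative, as $\theta=0$ shows. Consider any finite initial
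sequence of iterations. Its last cut, and each cut followed by a change of $w$,
has price at most $\nu$. The other cuts are paid for by increases of the
potential. By \eqref{eq:cap}, the total price is at most
\[
(T+1)\nu+\frac{\nu}{c_0}\Big(\ln\frac{72M}\epsilon+T\ln5\Big)\le27\,\nu\ln\frac{2M}\epsilon .
\]
Every price is at least $1$, so the algorithm stops. Its output $\hat x$
satisfies $h(\hat x)\le\UB\le\LB+\epsilon\le\min h+\epsilon$.

It remains to bound $\nu$. We have $2^s<2c_i$ for $i\in I_s$. For each $j$, a
geometric sum then gives $\sum_{s:\,j\in V_s}2^s\le4\max_{i:\,j\in S_i}c_i$.
Hence
\[
\nu=\sum_i(k_i+1)+\sum_s2^s\big(|I_s|+|V_s|\big)
\le2N+2\sum_ic_i+4\sum_j\max_{i:\,j\in S_i}c_i .\qedhere
\]
\end{proof}

\subsection{Analysis for the Smooth and Lipschitz Cases}

\begin{proof}[Proof of Corollary~\ref{cr:convex}]
Apply Lemma~\ref{lm:normal} and Theorem~\ref{tm:main} with $c_i=k_i$. The total
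price is at most $216\,W\ln(2M/\epsilon)$. It suffices to show that each cut is
valid and costs a constant times its price. A value cut costs one query. A
gradient cut is computed only when $f_i(x)>\ell_i(x)\ge t_i+\delta$. So it is
valid if $a$ is a minorant with $a(x)\ge f_i(x)-\delta$.

(a) Each forward difference has error at most $L\beta/2$, so
$\|\hat g-\nabla f_i(x)\|\le\delta/(4D)$. The diameter of $Z$ is $4D$. Hence, for
$y\in Z$,
\[
a(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle\le f_i(y).
\]
Also $a(x)=f_i(x)-\delta$. The cost is $k_i+1\le2k_i$ queries.

(b) Let $g$ be a subgradient of $f_i$ at the accepted point $x'$. It is
supported on $S_i$, and $g_j^-\le g_j\le g_j^+$ by convexity. Thus
$\|g^+-g\|\le\eta$. Since $\|x'-x\|\le\delta/(4G)\le D$, every $y\in Z$
satisfies $|\langle g^+-g,y-x'\rangle|\le5D\eta=\delta/4$. It follows that $a$ is
a minorant, and
\[
a(x)\ge f_i(x')+\langle g,x-x'\rangle-\delta/2
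\ge f_i(x)-2G\|x-x'\|-\delta/2\ge f_i(x)-\delta .
\]
To bound the cost, fix $j$ and all coordinates of $x'$ except $x'_j=x_j+s$. Write
$\varphi(s)$ for $g_j^+$. Then $g_j^-=\varphi(s-\beta)$ and $|\varphi|\le G$. The
average of $g_j^+-g_j^-$ over $s\in[-\rho,\rho]$ is
\[
\frac1{2\rho}\Big(\int_{\rho-\beta}^{\rho}\varphi-\int_{-\rho-\beta}^{-\rho}\varphi\Big)
\le\frac{G\beta}\rho=\frac\eta{2k_i}.
\]
By Markov's inequality, each draw is accepted with probability at least $1/2$.
The expected cost, conditional on the past, is at most $1+2(2k_i+1)\le7k_i$.
\end{proof}

\subsection{Analysis for the Submodular Case}

We use the following classical facts \cite{Edmonds,Lovasz}. The function $f_i$
is convex on $Z$. With $k_i+1$ evaluations, the greedy algorithm computes an
affine function of $x_{S_i}$ that is at most $f_i$ on $Z$ and equals $f_i$ at a
given point. Its slope $g$ satisfies
$\sum_{j\in A}g_j\le F_i(A)-F_i(\emptyset)$ for all $A$, with equality for
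$A=[d]$.

\begin{proof}[Proof of Theorem~\ref{tm:sfm}]
The constants in the definition of the $f_i$ cost $2n$ queries and ensure
$f_i(0)=0$. At the vertex $p$ corresponding to a set $A$, a greedy slope
satisfies
\[
\langle g,p\rangle\le F_i(A)-\tfrac12\big(F_i(\emptyset)+F_i([d])\big)\le2B .
\]
Since $Z$ is symmetric, the problem is $2B$-normalized. Apply
Theorem~\ref{tm:main} with $c_i=k_i$.

Consider one call of the probe. By \eqref{eq:promise},
\begin{equation}\label{eq:half}
\ell_i(x)-m(x)\ge2\big(t_i-m(x)\big)+\delta>0 .
\end{equation}
By \eqref{eq:chain}, the sampling weights sum to at least $\ell_i(x)-m(x)$, so
the draw is well defined. Any cut returned is valid by construction.

Say that $\tau$ \emph{fails} if $f_i(p_\tau)>\ell_i(p_\tau)$. The quantity
$\pi_\tau(f_i(p_\tau)-m(p_\tau))$ is nonnegative for every $\tau$, because $m$
is a minorant. If $\tau$ fails, this quantity is at least the sampling weight of
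$\tau$. Summing and using \eqref{eq:chain}, we get
\begin{equation}\label{eq:fail}
\mathbb P(\tau\text{ fails})\le\frac{f_i(x)-m(x)}{\ell_i(x)-m(x)} .
\end{equation}

Define the \emph{yield} of a trial as the price of the cut it returns, or $0$ if
it returns none. There are two cases.
\begin{itemize}
\item If $f_i(x)<t_i$, then \eqref{eq:half} and \eqref{eq:fail} show that the
trial returns a value cut with probability at least $1/2$.
\item If $f_i(x)\ge t_i$, a successful draw yields $1$. A failed draw yields
$k_i$ with probability $1/k_i$. So the expected yield is $1$.
\end{itemize}
In both cases the expected yield is at least $1/2$. The expected number of
queries in a trial is at most $1+(k_i+1)/k_i\le3$. The trials of one call are
independent and identically distributed. By Wald's identity, the expected cost
of a call, conditional on the past, is at most $6$ times its expected price.
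Summing over the calls gives $O(W\ln(2B/\epsilon))$ expected queries.

Finally, let $\hat x$ be the output. Evaluating $F$ on all level sets of
$\hat x$ takes at most $N+n$ queries. By \eqref{eq:chain}, the best of these sets
is within $\epsilon$ of $\min F$. In the integer case, take $\epsilon=1/(2n)$.
\end{proof}

\subsection{Analysis for the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{tm:lower}]
\emph{The instances.}
For each variable $j$, let $o(j)$ be a largest component containing it. For
$U\subseteq[d]$ define
\[
R_i=\{0\}\cup\{j\in U:o(j)=i\},\qquad T_i=S_i\setminus U,\qquad
P=\sum_i|R_i|\,|T_i| .
\]
Always $P\le W$. If $U$ is uniformly random, then
\[
\mathbb E P=\frac N2+\sum_j\frac{k_{o(j)}-1}4\ge\frac W4,
\]
because $d\le N$. For part (a), fix $U$ with $P\ge W/4$. For part (b), take
$U=\emptyset$, so that $P=N$. It suffices to prove $q>P/2$.

For each $i$ and $j\in R_i$, draw an independent standard Gaussian \emph{row}
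$v_{ij}\in\R^{T_i}$. The rows together form a vector $v\in\R^P$. In the next
display, the term $x_j$ is read as zero when $j=0$. With $z=x_{[d]\setminus U}$,
set
\[
f_i(x)=\max_{j\in R_i}\big\{x_j+\langle v_{ij},x_{T_i}\rangle\big\}
-\frac1{|R_i|}\sum_{j\in R_i}x_j,\qquad \psi(x)=\tfrac12\|z\|^2 .
\]
Each $f_i$ is convex and depends only on $x_{S_i}$. Let
$\bar v=\frac1n\sum_i\frac1{|R_i|}\sum_{j\in R_i}v_{ij}$. A maximum is at least
an average, so $h(x)\ge\langle\bar v,z\rangle+\frac12\|z\|^2$. Equality holds if
$x_j=\langle v_{i0}-v_{ij},z\rangle$ for each $j\in U$, where $i=o(j)$. Thus $h$
has a minimizer $x^*$ with $z=-\bar v$, and
\begin{equation}\label{eq:growth}
h(x)-\min h\ge\tfrac12\|z+\bar v\|^2 .
\end{equation}

With probability at least $15/16$ we have $\|v\|^2\le16W$. On this event the
$f_i$ are $5\sqrt W$-Lipschitz, and
\[
\|x^*\|^2\le16W+d\cdot32W\cdot16W\le528W^3 .
\]
In part (a), we may translate and rescale the variables and the objective so
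that the starting point is the origin, $G=5\sqrt W$ and $D=23W^{3/2}$. The
hypothesis then gives $\epsilon\le1/(512W^6)$. In part (b) the components are
linear, hence $L$-smooth for every $L$, and we may rescale to the same $D$ and to
$\epsilon=1/(512W^6)$.

On the remaining event, stop the algorithm after at most $q$ queries with an
arbitrary output. It succeeds on the random instance with probability at least
$\frac23\cdot\frac{15}{16}>\frac12$. Fix its random seed so that this remains
true, and pad it to make exactly $q$ queries. Assume that $q\le P/2$. We show
that the success probability is at most $1/2$, which is a contradiction.

\emph{Fixing the active pieces.}
The \emph{label} of a query $(i,x)$ is the smallest $j\in R_i$ attaining the
maximum. The label and the number $\langle v_{ij},x_{T_i}\rangle$ determine
$f_i(x)$. For $\sigma\in\{0,\dots,d\}^q$, let $E_\sigma$ be the event that the
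sequence of labels is $\sigma$. There are at most $(d+1)^q\le W^q$ such
sequences.

Define the \emph{$\sigma$-run} by answering the $r$-th query as though its label
were $\sigma_r$. The run is aborted if $\sigma_r\notin R_i$. By induction on
$r$, the event $E_\sigma$ occurs exactly when this run is not aborted and all
its assumed labels are correct. In that case it coincides with the real run. Let
$A_\sigma$ be the event that the $\sigma$-run outputs an $\epsilon$-accurate
point.

Condition on a transcript of the $\sigma$-run that is not aborted, and write
$\mathbb P'$ for the conditional law. The run makes $q$ adaptive linear
measurements, each of a single row. Under $\mathbb P'$, the rows are therefore
independent Gaussians. The covariance of row $\alpha=(i,j)$ is an orthogonal
projector of some rank $r_\alpha$, and $\sum_\alpha r_\alpha\ge P-q$.

The transcript fixes the queries and the values of the assumed pieces. A label
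is correct when each other piece is below the known value, strictly so for
smaller indices. Each such condition involves one row. So under $\mathbb P'$ the
event $E_\sigma$ has the product form
$\bigcap_\alpha\{v_\alpha\in Y_\alpha\}$. Put
$\pi_\alpha=\mathbb P'(v_\alpha\in Y_\alpha)$.

\emph{Bounding the success probability.}
We claim that
\begin{equation}\label{eq:claim}
\mathbb P'(A_\sigma\cap E_\sigma)\le\tfrac14\mathbb P'(E_\sigma)+\tfrac14W^{-q}.
\end{equation}
The output is fixed by the transcript. Fix all rows except $\alpha=(i,j)$. By
\eqref{eq:growth}, $A_\sigma$ confines $v_\alpha$ to a ball of radius
$n|R_i|\sqrt{2\epsilon}\le\rho:=1/(16W)$, where we used $n,|R_i|\le W$. Such a
ball has conditional probability at most
$(2\rho/\sqrt{2\pi})^{r_\alpha}\le\rho^{r_\alpha}$. Consequently,
\[
\mathbb P'(A_\sigma\cap E_\sigma)\le\rho^{r_\alpha}\prod_{\alpha'\ne\alpha}\pi_{\alpha'}
\qquad\text{for every }\alpha .
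\]
If the left side is at most $\frac14\prod_\alpha\pi_\alpha$, then
\eqref{eq:claim} holds. Otherwise $\pi_\alpha\le4\rho^{r_\alpha}$ for every
$\alpha$. Together with $\pi_\alpha\le1$, this gives
$\pi_\alpha\le(4\rho)^{r_\alpha}$. Since $P-q\ge\max\{q,1\}$,
\[
\mathbb P'(E_\sigma)=\prod_\alpha\pi_\alpha\le(4W)^{-(P-q)}\le\tfrac14W^{-q},
\]
and \eqref{eq:claim} holds again.

Average \eqref{eq:claim} over transcripts and sum over $\sigma$. The events
$E_\sigma$ partition the sample space, so the success probability is at most
$\frac14+\frac14=\frac12$.
\end{proof}

\section{Conclusion}

For Lipschitz convex components, the ZO complexity of \eqref{eq:problem} at
sufficiently small inverse-polynomial accuracy is determined by the sparsity
pattern of the Jacobian. It equals the quantity $W$ in \eqref{eq:W}, up to a
logarithmic factor. The same upper bound holds for smooth and for submodular
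components. When $W=O(N)$, the problem costs no more queries than
logarithmically many Jacobians.

Three questions remain. First, for smooth components we prove only the lower
bound $N/2$, and we do not know whether the second term of $W$ is needed; see
\cite{Wu} for lower bounds when $n=1$. Second, TSL must know the pattern in
advance. Third, its centers involve integrals of log-concave functions, and it
would be valuable to reach the same query bound with iterations nearly as cheap
as those of ZIVR.

\appendix

\section{Proof of Lemma~\ref{lm:normal}}\label{ap:normal}

In the smooth case, first compute the forward-difference gradient
$\hat g_i\in\R^{S_i}$ of $f_i$ at $x_0$, with step $2D/\sqrt{k_i}$. This takes
$N+n$ queries in total, and $\|\hat g_i-\nabla f_i(x_0)\|\le LD$. Subtract
$\langle\hat g_i,\cdot\rangle$ from $f_i$, and add the average of these linear
functions to $\psi$. This leaves $h$ unchanged. Afterwards
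$\|\nabla f_i\|\le4LD$ within distance $3D$ of $x_0$. In the Lipschitz case, skip
this step.

In both cases, add to $\psi$ the indicator of $\{\|x-x_0\|\le D\}$, which does
not change $\min h$. The new $\psi$ has a minimizer $x^\circ$. Move the origin to
$x^\circ$ and subtract the constants $\psi(x^\circ)$ and $f_i(x^\circ)$, using
$n$ queries. The ball $Z$ of radius $2D$ contains $\operatorname{dom}\psi$ and
lies within distance $3D$ of $x_0$. Subgradients of $f_i$ at points of $Z$ are
supported on $S_i$ and have norm at most $4LD$ or $G$, respectively. So
Definition~\ref{df:normal} holds with $M=8LD^2$ or $M=2GD$. \qed

\section{Proofs of Lemmas~\ref{lm:cut} and~\ref{lm:shrink}}\label{ap:center}

Let $\Psi_C(\theta)$ denote the expression in braces in \eqref{eq:Phi}. We use
Gr\"unbaum's inequality in the following form \cite{LV}: under a log-concave
probability density, every closed half-space containing the mean has probability
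at least $1/e$.

\begin{proof}[Proof of Lemma~\ref{lm:cut}]
Choose $\bar z\in C$ with $\bar z_b\in\operatorname{int}K_b$ for all $b$. Then
\[
\Psi_C(\theta)\le-\sum_b\omega_b\ln\int_{K_b}e^{\langle\theta_b,u-\bar z_b\rangle}d\mu_b(u).
\]
Restrict each integral to a small ball centered at $\bar z_b$. The restricted
integral is at least the measure of the ball, and it tends to infinity as
$\|\theta_b\|\to\infty$. So the continuous function $\Psi_C$ tends to $-\infty$
at infinity and has a maximizer $\theta$.

The mean $z_b$ lies in $K_b$, and it is the gradient of
$\theta_b\mapsto\ln\int_{K_b}e^{\langle\theta_b,u\rangle}d\mu_b$. Suppose that
$z\notin C$. By separation, there is $\xi$ with
\[
\chi:=\min_{z'\in C}\langle\xi,z'\rangle_\omega-\langle\xi,z\rangle_\omega>0 .
\]
The minimum of a sum is at least the sum of the minima. Hence
$\Psi_C(\theta+s\xi)\ge\Psi_C(\theta)+s\chi+o(s)$ as $s\downarrow0$, which
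contradicts maximality. So $z\in C$.

Finally, let $H$ be a closed half-space with $z_b\notin\operatorname{int}H$. The
closure of its complement contains $z_b$. By Gr\"unbaum's inequality, replacing
$K_b$ by $K_b\cap H$ multiplies the $b$-th integral by at most $1-1/e$. This
raises $\Psi_C(\theta)$, at the same $\theta$, by at least $c_0\omega_b$. The
supremum rises by at least as much.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:shrink}]
For every $\theta$, the inclusion gives
\[
\min_{z\in C}\langle\theta,z\rangle_\omega\le(1-\gamma)\langle\theta,z^*\rangle_\omega
+\min_{z\in C'}\langle\gamma\theta,z\rangle_\omega .
\]
By convexity, $(1-\gamma)z_b^*+\gamma K_b\subseteq K_b$. A change of variables
then gives
\[
\int_{K_b}e^{\langle\theta_b,u\rangle}d\mu_b\ge
\gamma^{p_b}e^{(1-\gamma)\langle\theta_b,z_b^*\rangle}
\int_{K_b}e^{\langle\gamma\theta_b,u\rangle}d\mu_b .
\]
Combining the two inequalities, we get
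$\Psi_C(\theta)\le\Psi_{C'}(\gamma\theta)+\nu\ln(1/\gamma)$. Taking the supremum
over $\theta$ finishes the proof.
\end{proof}

\end{document}
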